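# When Regularity Implies Normality in Isoperimetric Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed endpoint control problems with isoperimetric constraints, a normal process is known to be regular: its contingent cone equals its linearized cone. This paper studies the converse. We prove it for equality constraints and arbitrary piecewise continuous controls, assuming $C^\infty$ data and an accessibility rank condition. Under the same assumptions on the data, a process that has multipliers satisfies the strict Mangasarian-Fromovitz condition if and only if it is regular relative to the constraint set attached to each of them. For analytic data, with no accessibility assumption, regularity of equality constraints is equivalent to constant rank. With inequalities the converse can fail. For analytic data and an analytic reference control, we then characterize regularity by a rank condition on the dynamics and the signs of finitely many homogeneous forms.

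*Keywords:* Isoperimetric control problems, normality, regularity, contingent cone, accessibility.

*2020 Mathematics Subject Classification:* 49K15, 93B05.

## 1. Introduction

In nonlinear programming, equality of the contingent and linearized cones (regularity, or Abadie's condition) is much weaker than independence of the gradients. The equations $x_1=0$, $x_1+x_1x_2=0$ are regular at the origin, although their gradients coincide there and are independent at almost every other point. Many constraint qualifications have been designed to exploit this gap (see [2, 3]).

We ask whether the same gap exists for isoperimetric control problems. The question comes from a paper of Becerril and Rosenblueth [8]. They attach to each multiplier $\lambda$ a subset $S_1(\lambda)$ of the admissible processes and show that, at a solution, the second variation is nonnegative on the contingent cone of that set. They then show that normality relative to $S_1(\lambda)$, a strict Mangasarian-Fromovitz condition, implies regularity relative to it. This improves a theorem of Hestenes [14]. Since normality is used only to obtain regularity, one would like to know how much is lost by assuming it.

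For equality constraints, nothing is lost if the data are $C^\infty$ and satisfy an accessibility rank condition at one point of the process. At every abnormal process, the contingent cone is then nowhere dense in the linearized cone (Theorem 2.3). No hypothesis is placed on the corank or on the second variation, and the control need only be piecewise continuous. Under the same assumptions, regularity relative to $S_1(\lambda)$ for a multiplier of maximal support is equivalent to the strict Mangasarian-Fromovitz condition (Theorem 2.4). For analytic data the accessibility assumption can be dropped: equality constraints are regular exactly when they have constant rank (Theorem 2.5). The example above thus has no counterpart among these problems.

Inequalities do allow regular abnormal processes. Theorem 5.6 determines all of them when the data and the reference control are analytic. For such processes it gives the exact range of the regularity argument in [8].

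The proofs use the possibility of varying a control independently on different intervals of time. A variation on one interval can be corrected on another, and the lowest order effects of variations on successive intervals add up.

Section 2 contains the problem and the first three theorems. In Section 3 we introduce the leading variation of a system of constraints, and in Section 4 we relate it to Lie brackets and prove those theorems. Section 5 treats general inequalities. Examples are given in Section 6, and earlier work is discussed in Section 7.

## 2. Statement of the problem and the main results

Let $T=[t_0,t_1]$ and let $O\subset\mathbf R\times\mathbf R^n$ be open. Let $f\colon O\times\mathbf R^m\to\mathbf R^n$ and $L,L_1,\dots,L_q\colon O\times\mathbf R^m\to\mathbf R$ be of class $C^\infty$. We call the data *analytic* if $f,L_1,\dots,L_q$ are real analytic.

Let $\mathcal U$ be the space of piecewise continuous maps $T\to\mathbf R^m$, taken right continuous on $[t_0,t_1)$ and continuous at $t_1$, with the supremum norm $\|\cdot\|$. Let $D$ consist of the processes $z=(x,u)$ such that $u\in\mathcal U$, $x$ is piecewise $C^1$ with graph in $O$, and
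$$\dot x(t)=f(t,x(t),u(t)),\qquad x(t_0)=\xi_0,\quad x(t_1)=\xi_1 .$$
With $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$ and $M=R\cup Q$, put
$$I_\gamma(z)=b_\gamma+\int_T L_\gamma(t,x,u)\,dt\quad(\gamma\in M),$$
$$S=\{z\in D\mid I_\alpha(z)\le0\ (\alpha\in R),\ I_\beta(z)=0\ (\beta\in Q)\}.$$
Problem (P) is to minimize $\int_T L(t,x,u)\,dt$ on $S$. Local solutions are covered by shrinking $O$.

Fix $z_0=(x_0,u_0)\in S$ and write $\tilde x_0(t)=(t,x_0(t),u_0(t))$. We discard the inactive inequalities, so that $I_\gamma(z_0)=0$ $(\gamma\in M)$. For small $v\in\mathcal U$, let $z(v)=(x_v,u_0+v)$, where $x_v$ solves the differential equation with $x_v(t_0)=\xi_0$. For any $v\in\mathcal U$, define $y_v$ and $\ell_\gamma(v)$ by
$$\dot y_v=f_xy_v+f_uv,\quad y_v(t_0)=0,\qquad \ell_\gamma(v)=\int_T(L_{\gamma x}y_v+L_{\gamma u}v)\,dt,$$
the derivatives being evaluated at $\tilde x_0(t)$. We identify the variation $(y_v,v)$ with $v$. The *linearized cone* and the *contingent cone* are
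$$\mathcal R_S=\{w\in\mathcal L\mid \ell_\alpha(w)\le0\ (\alpha\in R),\ \ell_\beta(w)=0\ (\beta\in Q)\},\quad\text{where }\mathcal L=\{w\in\mathcal U\mid y_w(t_1)=0\},$$
$$\mathcal T_S=\{w\in\mathcal U\mid z(v_j)\in S\text{ for some }\epsilon_j\downarrow0\text{ and }v_j=\epsilon_jw+o(\epsilon_j)\}.$$
The latter agrees with [8, Definition 5.2], because $v\mapsto z(v)$ is differentiable for the norm used there.

The *curvilinear cone* $\mathcal C_S$ of [8, Definition 3.3] consists of the derivatives at $\epsilon=0$ of families $(x(\cdot,\epsilon),u(\cdot,\epsilon))\in S$ $(0\le\epsilon<\delta)$ issuing from $z_0$. Here $x,x_\epsilon,x_{\epsilon\epsilon}$ are continuous and piecewise $C^1$ in $t$, and the family and its $\epsilon$-derivative converge uniformly as $\epsilon\to0$. The process $z_0$ is *regular* relative to $S$ if $\mathcal T_S=\mathcal R_S$, and *c-regular* if $\mathcal C_S=\mathcal R_S$.

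With $*$ denoting transpose, consider along $z_0$ the system
$$\dot p=-f_x^*p+\lambda_0L_x^*+\sum_1^q\lambda_\gamma L_{\gamma x}^*,\qquad f_u^*p=\lambda_0L_u^*+\sum_1^q\lambda_\gamma L_{\gamma u}^*.\tag{1}$$
We call $z_0$ *normal relative to $S$* if, for $\lambda_0=0$, the only solution with $\lambda_\alpha\ge0$ $(\alpha\in R)$ is $(p,\lambda)=(0,0)$. The solutions with $\lambda_0=1$ and $\lambda_\alpha\ge0$ $(\alpha\in R)$ form the set $\Lambda$ of *multipliers*.

For $A\subset M$ and $(p,\lambda)\in\Lambda$, let $\Gamma(\lambda)=\{\alpha\in R\mid\lambda_\alpha>0\}$ and
$$D_A=\{z\in D\mid I_\gamma(z)=0\ (\gamma\in A)\},\qquad S_1(\lambda)=S\cap D_{\Gamma(\lambda)} .$$
These sets have the same form as $S$, with the indicated constraints counted as equalities, so the preceding notions apply to them. Normality relative to $D_M$ is *strong normality*. Normality relative to $S_1(\lambda)$ is the *strict Mangasarian-Fromovitz condition*. Finally, with $H=\langle p,f\rangle-L-\sum\lambda_\gamma L_\gamma$, let
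$$J''(v)=-\int_T\{\langle y_v,H_{xx}y_v\rangle+2\langle y_v,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt .$$

The following facts are taken from [8, Section 5].

**Theorem 2.1.**

(a) *$\mathcal C_S\subset\mathcal T_S\subset\mathcal R_S$, and $\mathcal T_S$ is closed.*

(b) *Normality relative to $S$ implies regularity relative to $S$.*

(c) *If $z_0$ solves* (P) *and $(p,\lambda)\in\Lambda$, then $J''\ge0$ on $\mathcal T_{S_1(\lambda)}$.*

A converse to (b) must exclude trivial causes of abnormality, such as a repeated equality. We exclude them by a standard condition from control theory. For $A\subset M$, regard $f^A=(f,(L_\gamma)_{\gamma\in A})$ as a vector field in a variable $\hat x\in\mathbf R^{n+|A|}$ whose first $n$ coordinates are $x$.

**Definition 2.2.** Let $\mathfrak g_A$ be the smallest real vector space of maps $Y(t,x,u)\in\mathbf R^{n+|A|}$ that contains the columns of $f^A_u$ and is invariant under
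$$Y\mapsto Y_{u^i}\quad(i=1,\dots,m),\qquad Y\mapsto\Delta Y:=Y_t+Y_{\hat x}f^A-f^A_{\hat x}Y .$$
Let $\mathfrak g_A(t,x,u)$ be the space of their values at $(t,x,u)$. We call $A$ *accessible* if $\mathfrak g_A(\tilde x_0(t))=\mathbf R^{n+|A|}$ for some $t\in T$.

This is a time-dependent form of the strong accessibility rank condition [12, 21]. For $A=\emptyset$ and $f=\sum u^iX_i(x)$, it says that the fields $X_i$ are bracket generating at a point of $x_0$. If $B\subset A$, deleting coordinates maps $\mathfrak g_A$ onto $\mathfrak g_B$. Hence subsets of accessible sets are accessible.

A *strict variation* for $S$ is a $w\in\mathcal R_S$ with $\ell_\alpha(w)<0$ $(\alpha\in R)$. When there are no inequalities, $w=0$ is one.

**Theorem 2.3.** *Suppose that $Q$ is accessible and $S$ has a strict variation. Then normality, c-regularity and regularity of $z_0$ relative to $S$ are equivalent. When they fail, $\mathcal T_S$ is nowhere dense in $\mathcal R_S$.*

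**Theorem 2.4.** *Suppose that $M$ is accessible and $\Lambda\ne\emptyset$. The following are equivalent:*

(a) *$z_0$ is normal relative to $S_1(\lambda)$ for some $(p,\lambda)\in\Lambda$;*

(b) *$\Lambda$ has exactly one element;*

(c) *$z_0$ is regular relative to $S_1(\lambda)$ for every $(p,\lambda)\in\Lambda$;*

(d) *$z_0$ is regular relative to $S_1(\lambda)$ for some $(p,\lambda)\in\Lambda$ with $\Gamma(\lambda)$ maximal under inclusion.*

The equivalence of (a) and (b) is the familiar observation of Kyparisis [17]. The new implication is (d) $\Rightarrow$ (a).

For the analytic case, define
$$\phi_A(v)=\big(x_v(t_1)-\xi_1,\ (I_\gamma(z(v)))_{\gamma\in A}\big),\qquad \rho_A=\operatorname{rank}\phi_A'(0),\qquad \nu_A=\dim\mathfrak g_A(t_0,\xi_0,0).$$
The number $\nu_A$ does not depend on the process.

**Theorem 2.5.** *Suppose that the data are analytic and $S$ has a strict variation. The following are equivalent:*

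(a) *$z_0$ is regular relative to $S$;*

(b) *$z_0$ is c-regular relative to $S$;*

(c) *$\rho_Q=\nu_Q$;*

(d) *$\phi_Q'$ has constant rank near $0$.*

## 3. The leading variation

Fix $A\subset M$. We omit this subscript when no confusion can arise. The map $\phi=\phi_A$ is $C^\infty$ near the origin of the completion $\overline{\mathcal U}$ of $\mathcal U$. All corrections below lie in finite dimensional subspaces of $\mathcal U$, so the controls we construct remain piecewise continuous. Put
$$V_A=\phi'(0)\,\mathcal U,\qquad W_A=\{w\in\mathcal U\mid\phi'(0)w=0\}=\mathcal R_{D_A},$$
and let $\Pi$ be the orthogonal projection onto $V$.

Up to a constant, $\phi(v)$ is the terminal value of the solution of $\dot{\hat x}=f^A(t,\hat x,u_0+v)$, $\hat x(t_0)=(\xi_0,0)$. Let $\hat H=\langle\hat p,f^A\rangle$. If $\hat p$ solves the adjoint equation $\dot{\hat p}=-\hat H_{\hat x}^*$ along this solution, with $\hat p(t_1)=\eta$, then
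$$\langle\eta,\phi'(v)h\rangle=\int_T\hat H_u(t,\hat x,\hat p,u_0+v)\,h\,dt\qquad(h\in\mathcal U).\tag{2}$$
Taking $v=0$ and $\hat p=(-p,(\lambda_\gamma)_{\gamma\in A})$ identifies $V_A^\perp$ with the solutions of (1) having $\lambda_0=0$ and $\lambda_\gamma=0$ $(\gamma\notin A)$, with no sign restrictions.

Call $\mu\in\mathbf R^q$ a *relation* if $\sum\mu_\gamma\ell_\gamma=0$ on $\mathcal L$. A linear form vanishing on $\mathcal L$ is a combination of the components of $y_v(t_1)$. Thus $\mu$ is a relation if and only if some pair $(p,\mu)$ solves (1) with $\lambda_0=0$.

We now make a Lyapunov-Schmidt reduction. A *complement* is a subspace $U\subset\mathcal U$ that $\phi'(0)$ maps isomorphically onto $V$. By the implicit function theorem, for small $v$ there is a unique small $c(v)\in U$ with $\Pi\phi(v+c(v))=0$. The map $c$ is $C^\infty$, $c(0)=0$, and $c'(0)$ vanishes on $W$. Set
$$G_A(v)=\phi(v+c(v))\in V^\perp .$$

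**Definition 3.1.** The *order* $k_A$ is the least $k$ with $G^{(k)}(0)\neq0$, and the *leading variation* is $P_A(v)=G^{(k)}(0)[v,\dots,v]/k!$. If $G$ is *flat* at $0$, that is, it vanishes there with all its derivatives, we set $k_A=\infty$ and $P_A=0$.

When $k<\infty$, Taylor's formula gives
$$G(\epsilon w+o(\epsilon))=\epsilon^kP(w)+o(\epsilon^k).\tag{3}$$

**Lemma 3.2.**

(a) *$(\mathrm{id}-\Pi)\phi(v)=G(v)+O(\|v\|\,|\Pi\phi(v)|)$.*

(b) *$k\ge2$, and neither $k$ nor the restriction of $P$ to $W$ depends on the complement. If $k<\infty$, this restriction is not identically zero.*

(c) *$P$ vanishes on $\mathcal T_{D_A}$.*

*Proof:* (a) The derivative of $a\mapsto\Pi\phi(v+a)$ on $U$ is close to a fixed isomorphism, so $\|c(v)\|\le C|\Pi\phi(v)|$. Also $(\mathrm{id}-\Pi)\phi'(0)=0$, so $(\mathrm{id}-\Pi)\phi'=O(\|v\|)$ on the segment from $v$ to $v+c(v)$. The mean value inequality gives (a).

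(b) The range of $G'(0)$ lies in $V\cap V^\perp$, so $k\ge2$. Uniqueness of $c$ gives $G(v+a)=G(v)$ for small $a\in U$, and hence $P(v+a)=P(v)$. Since $\mathcal U=W\oplus U$ is dense in $\overline{\mathcal U}$, a nonzero $P$ cannot vanish on $W$. For another complement we have $\tilde G(v)=G(v+\tilde c(v))$, with $\tilde c(\epsilon w)=O(\epsilon^2)$ for $w\in W$. Thus $\tilde k\ge k$. Symmetry gives equality, and (3) gives $\tilde P=P$ on $W$.

(c) If $\phi(v_j)=0$, then $c(v_j)=0$ and $G(v_j)=0$. Apply (3). □

We shall need to modify variations on short intervals. The next lemma permits this.

**Lemma 3.3.** *Let $F$ be a $C^\infty$ map from a ball about the origin of $\overline{\mathcal U}$ to $\mathbf R^d$, continuous on that ball for the $L^1$ norm. Suppose that $v_j,v\in\mathcal U$, $\sup\|v_j\|<\infty$ and $v_j\to v$ in $L^1$. Then each Taylor coefficient of $\epsilon\mapsto F(\epsilon v_j)$ at $0$ converges to the corresponding coefficient of $\epsilon\mapsto F(\epsilon v)$.*

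*Proof:* Denote the coefficients by $a_i(v_j)$ and $a_i(v)$, and assume convergence in degrees below $i$. For small $\epsilon$ the remainders after degree $i$ are at most $C_i|\epsilon|^{i+1}$, uniformly in $j$. Since $F(\epsilon v_j)\to F(\epsilon v)$, we obtain
$$\limsup_j|a_i(v_j)-a_i(v)|\le2C_i|\epsilon|.$$
Let $\epsilon\to0$. □

By Gronwall's inequality, $\phi(v)$ and $\phi'(v)h$, for fixed $h$, are Lipschitz in $v$ for the $L^1$ norm on a small ball. So are $c$ and $G$, because
$$\|c(v)-c(v')\|\le C|\Pi\phi(v+c(v'))-\Pi\phi(v'+c(v'))|\le C'\|v-v'\|_{L^1}.$$

We also use the following fact, which follows by restriction to segments. If a continuous polynomial does not vanish identically on a convex set, its zeros are nowhere dense in that set.

**Lemma 3.4.** *Suppose that $S$ has a strict variation $\hat w$.*

(a) *$z_0$ is normal relative to $S$ if and only if $\rho_Q=n+|Q|$.*

(b) *If $G_Q\equiv0$ near $0$, then $z_0$ is c-regular relative to $S$.*

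(c) *If $k_Q<\infty$, then $\mathcal T_S$ is nowhere dense in $\mathcal R_S$.*

*Proof:* (a) Let $\mu$ be a relation with $\mu_\alpha\ge0$ $(\alpha\in R)$. Evaluation at $\hat w$ gives $\mu_\alpha=0$ $(\alpha\in R)$. Normality therefore amounts to $V_Q^\perp=\{0\}$.

(b) Given $w\in\mathcal R_S$, put $v_\epsilon=\epsilon w+K\epsilon^2\hat w$ and $z_\epsilon=z(v_\epsilon+c_Q(v_\epsilon))$. Then $z_\epsilon\in D_Q$. Since $c_Q'(0)$ vanishes at $w$ and $\hat w$,
$$I_\alpha(z_\epsilon)=\epsilon\ell_\alpha(w)+\epsilon^2\big(K\ell_\alpha(\hat w)+d_\alpha\big)+O(\epsilon^3)\qquad(\alpha\in R),$$
with $d_\alpha$ independent of $K$. Fix $K$ so large that all coefficients of $\epsilon^2$ are negative. Then $z_\epsilon\in S$ for small $\epsilon\ge0$, and so $w\in\mathcal C_S$.

(c) The point $\hat w$ is interior to $\mathcal R_S$ in $W_Q$. By Lemma 3.2, $P_Q$ does not vanish identically on $\mathcal R_S$, but it vanishes on $\mathcal T_S\subset\mathcal T_{D_Q}$. □

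## 4. Regularity implies normality

To prove Theorem 2.3 we must show that accessibility forces an abnormal process to have finite order. The idea is to differentiate the equation $\hat H_u=0$ repeatedly in $t$ and $u$. The control $u_0$ may be nowhere differentiable, and we deal with this by a counting argument of the kind used in Sard's theorem.

**Lemma 4.1.** *Let $u_0$ be continuous on an open interval $\sigma$. Let $\theta\colon\sigma\times\mathbf R^m\to\mathbf R$ be continuous, together with $\theta_t$ and all its derivatives in $u$. If $\theta(t,\cdot)$ is flat at $u_0(t)$ for every $t\in\sigma$, then $\theta_t(t,u_0(t))=0$ $(t\in\sigma)$.*

*Proof:* Otherwise there are a nondegenerate compact interval $\sigma_0\subset\sigma$, a closed ball $B\supset u_0(\sigma_0)$ and $\delta>0$ such that $|\theta_t|\ge\delta$ on $\sigma_0\times B$. For $s,t\in\sigma_0$, the mean value theorem and Taylor's formula give
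$$\delta|t-s|\le|\theta(t,u_0(s))-\theta(s,u_0(s))|=|\theta(t,u_0(s))|\le C|u_0(s)-u_0(t)|^{m+1}.$$
So $j$ equally spaced instants produce $j$ points of $B$ at mutual distances at least $\delta'j^{-1/(m+1)}$, with $\delta'>0$ fixed. Comparing volumes, $j\cdot j^{-m/(m+1)}$ must remain bounded as $j\to\infty$, which is false. □

**Theorem 4.2.** *Suppose that $k_A=\infty$. Let $\eta\in V_A^\perp$, and let $\hat p$ solve the adjoint equation along $z_0$ with $\hat p(t_1)=\eta$. Then*
$$\langle\hat p(t),Y(\tilde x_0(t))\rangle=0\qquad(Y\in\mathfrak g_A,\ t\in T).$$
*In particular, $\dim\mathfrak g_A(\tilde x_0(t))\le\rho_A$ for all $t\in T$.*

*Proof:* By one-sided continuity, it suffices to work near an interior point $\tau$ at which $u_0$ is continuous. Take a basis of a complement and set its elements equal to zero near $\tau$. If the neighborhood is short enough, their images under $\phi'(0)$ remain a basis of $V$. By Lemma 3.2(b) we may therefore assume that all elements of $U$ vanish on an open interval $\sigma\ni\tau$ on which $u_0$ is continuous.

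For small $v$ there is a unique $\eta(v)\in\eta+V$ orthogonal to $\phi'(v+c(v))U$. Indeed, this is a linear system that is nonsingular at $v=0$, where its solution is $\eta$. Let $\zeta(t;v)=(\hat x,\hat p)$ be the state and adjoint solution for the control $u_0+v+c(v)$, with $\hat x(t_0)=(\xi_0,0)$ and $\hat p(t_1)=\eta(v)$. On $\sigma$ it satisfies
$$\dot\zeta=\Xi(t,\zeta,u_0+v),\qquad\text{where }\Xi=(f^A,-\hat H^*_{\hat x}).$$
The map $v\mapsto\zeta(\cdot\,;v)$ is $C^\infty$ with values in the continuous functions on $T$. It is also $L^1$-continuous, by Gronwall's inequality and the remarks following Lemma 3.3.

Now $G'(v)h$ lies in $V^\perp$ and equals $\phi'(v+c(v))(h+c'(v)h)$. Hence
$$\langle\eta,G'(v)h\rangle=\langle\eta(v),G'(v)h\rangle=\langle\eta(v),\phi'(v+c(v))h\rangle .$$
For $h$ supported in $\sigma$, formula (2) turns this into
$$\langle\eta,G'(v)h\rangle=\int_\sigma\hat H_u(t,\zeta(t;v),u_0(t)+v(t))\,h(t)\,dt.\tag{4}$$

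Let $\mathcal F$ be the vector space of $C^\infty$ functions $g(t,\zeta,u)$ such that
$$\epsilon\mapsto g(t,\zeta(t;\epsilon v),u_0(t)+\epsilon v(t))\tag{5}$$
is flat at $0$ for all $v\in\mathcal U$ and $t\in\sigma$. The Taylor coefficients of (5) are piecewise continuous and right continuous in $t$. For each $v$ it is thus enough to check flatness outside a finite set of instants. We prove three claims.

(A) *The functions $\hat H_{u^i}$ belong to $\mathcal F$.*

Replace $v$ by $\epsilon v$ in (4). The left side is flat in $\epsilon$, since $k_A=\infty$. Each Taylor coefficient of $\hat H_u$ is therefore orthogonal to all $h$ supported in $\sigma$, and so vanishes on $\sigma$.

(B) *If $g\in\mathcal F$, $v\in\mathcal U$ and $t\in\sigma$, then*
$$\psi(\epsilon,a)=g(t,\zeta(t;\epsilon v),u_0(t)+a)$$
*is flat at $(0,0)\in\mathbf R\times\mathbf R^m$. Consequently $g_{u^i}\in\mathcal F$.*

Given $b\in\mathbf R^m$, let $v_j$ equal $b$ on $[t,t+1/j)$ and $v$ elsewhere. The function $g(t,\zeta(t;\epsilon v_j),u_0(t)+\epsilon b)$ is flat in $\epsilon$. By Lemma 3.3, applied to $\zeta(t;\cdot)$, and the chain rule, so is $\psi(\epsilon,\epsilon b)$. Thus every homogeneous Taylor term of $\psi$ vanishes at all points $(1,b)$, and hence identically. For $g_{u^i}$, the function (5) is $\psi_{a^i}(\epsilon,\epsilon v(t))$, which is flat.

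(C) *If $g\in\mathcal F$, then $Eg:=g_t+g_\zeta\Xi\in\mathcal F$.*

Fix $v$, and restrict $t$ to an open subinterval of $\sigma$ on which $v$ is continuous. Put $\chi(t,\epsilon,u)=g(t,\zeta(t;\epsilon v),u)$. With $\zeta=\zeta(t;\epsilon v)$,
$$\chi_t(t,\epsilon,u)=g_t(t,\zeta,u)+g_\zeta(t,\zeta,u)\,\Xi(t,\zeta,u_0(t)+\epsilon v(t)).$$
All derivatives of $\chi$ and $\chi_t$ in $(\epsilon,u)$ are jointly continuous, so these differentiations commute with $\partial_t$. By (B), $\chi(t,\cdot,\cdot)$ is flat at $(0,u_0(t))$. Apply Lemma 4.1 to
$$\theta(t,u)=\partial_\epsilon^i\partial_u^\kappa\chi(t,0,u)$$
for each $i\ge0$ and each multi-index $\kappa$. It follows that $\chi_t(t,\cdot,\cdot)$ is also flat at $(0,u_0(t))$. For $Eg$, the function (5) is $\chi_t(t,\epsilon,u_0(t)+\epsilon v(t))$, so (C) holds.

Finally, if $g=\langle\hat p,Y\rangle$, then $g_{u^i}=\langle\hat p,Y_{u^i}\rangle$ and $Eg=\langle\hat p,\Delta Y\rangle$. By (A)–(C), $\langle\hat p,Y\rangle\in\mathcal F$ for every $Y\in\mathfrak g_A$. Setting $\epsilon=0$ in (5) proves the first assertion. The second follows because $\eta\mapsto\hat p(t)$ is linear and injective. □

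*Proof of Theorem 2.3:* If $z_0$ is normal, then $V_Q^\perp=\{0\}$ and $G_Q\equiv0$. By Lemma 3.4(b), $z_0$ is c-regular, and hence regular. If $z_0$ is not normal, Lemma 3.4(a) gives $\rho_Q<n+|Q|$. Accessibility and Theorem 4.2 then force $k_Q<\infty$, and Lemma 3.4(c) applies. □

*Proof of Theorem 2.4:* Fix $(p,\lambda)\in\Lambda$ and write $\Gamma=\Gamma(\lambda)$. Subtracting this multiplier from a different one gives a nonzero solution $(\tilde p,\mu)$ of (1) with $\lambda_0=0$ and $\mu_\alpha\ge0$ $(\alpha\in R\setminus\Gamma)$. Conversely, adding a small positive multiple of such a solution to $(p,\lambda)$ gives another multiplier. Thus (a) and (b) are equivalent. They imply (c) by Theorem 2.1(b), and (c) implies (d).

Let $(p,\lambda)$ be as in (d). We claim that $S_1(\lambda)$ has a strict variation. Otherwise $R\setminus\Gamma\ne\emptyset$, and the subspace
$$\{(\ell_\alpha(w))_{\alpha\in R\setminus\Gamma}\mid w\in W_{\Gamma\cup Q}\}$$
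misses the open negative orthant. By separation there are $\mu_\alpha\ge0$ $(\alpha\in R\setminus\Gamma)$, not all zero, with $\sum\mu_\alpha\ell_\alpha=0$ on $W_{\Gamma\cup Q}$. On $\mathcal L$ this form is a combination of the $\ell_\gamma$ $(\gamma\in\Gamma\cup Q)$, so the $\mu_\alpha$ extend to a relation $\mu$. For small $\epsilon>0$, the vector $\lambda+\epsilon\mu$ belongs to a multiplier with strictly larger $\Gamma$. This contradiction proves the claim. Since $\Gamma\cup Q$ is accessible, Theorem 2.3 applied to $S_1(\lambda)$ gives (a). □

We turn to analytic data. The rank bound in the next statement is classical (compare [21]), and we include its short proof.

**Proposition 4.3.** *For analytic data, $\dim\mathfrak g_A(\tilde x_0(t))=\nu_A$ $(t\in T)$ and $\operatorname{rank}\phi_A'(v)\le\nu_A$ for all small $v$. Moreover, the following are equivalent:*

(i) *$k_A=\infty$;*

(ii) *$\rho_A=\nu_A$;*

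(iii) *$\phi_A'$ has constant rank near $0$;*

(iv) *$G_A\equiv0$ near $0$.*

*Proof:* Suppose that $\hat p\perp\mathfrak g(t,x,u)$ for one value of $u$. For each $Y\in\mathfrak g$, the analytic function $\langle\hat p,Y(t,x,\cdot)\rangle$ is flat at that value and so vanishes identically. Hence $\mathfrak g(t,x,u)=\mathfrak g(t,x)$ is independent of $u$.

Consider the relatively closed set $\Sigma=\{(t,\hat x,\hat p)\mid\hat p\perp\mathfrak g(t,x)\}$. Along a solution of $\dot\zeta=\Xi(t,\zeta,u)$ with constant $u$, the function $\langle\hat p,Y\rangle$ is analytic in $t$, with successive derivatives $\langle\hat p,\Delta^iY\rangle$. A solution that meets $\Sigma$ therefore stays in $\Sigma$ in both time directions. This extends to step controls by concatenation, and to controls in $\overline{\mathcal U}$ by uniform approximation.

Thus the adjoint equation carries $\mathfrak g(t_0,\xi_0)^\perp$ isomorphically onto $\mathfrak g(t,x_v(t))^\perp$, which proves the statement on dimensions. Also $\hat H_u=0$ on $\Sigma$. By (2), the range of $\phi'(v)$ lies in $\mathfrak g(t_1,x_v(t_1))$, which proves the rank bound.

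Now (i) implies (ii) by Theorem 4.2. Condition (ii) implies (iii) by the rank bound and lower semicontinuity of rank. Under (iii), $\Pi$ is injective on the range of $\phi'(v)$ for small $v$. Since $G'(v)h$ belongs to the range of $\phi'(v+c(v))$ and $\Pi G'(v)h=0$, we get $G'\equiv0$, and (iv) follows. Clearly (iv) implies (i). □

*Proof of Theorem 2.5:* By Lemma 3.4(c), regularity implies $k_Q=\infty$. By Proposition 4.3, this is equivalent to (c), to (d), and to $G_Q\equiv0$. The last condition implies c-regularity by Lemma 3.4(b), and c-regularity implies regularity. □

## 5. A characterization of regularity

We now drop the assumption that a strict variation exists. A new difficulty appears: the leading variation of a subsystem might vanish on the smaller cone determined by all the constraints. The following hypothesis will rule this out.

**Definition 5.1.** The process $z_0$ has *uniform rank* if, for every nondegenerate interval $\sigma\subset T$, the map $\phi_M'(0)$ sends the controls supported in $\sigma$ onto $V_M$.

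By projection, the same property then holds for every $A\subset M$. If the data are analytic and $u_0$ is analytic on $T$, the rank is uniform. Indeed, the function $\hat H_u$ in (2), with $v=0$, then vanishes on $T$ whenever it vanishes on $\sigma$.

**Lemma 5.2.** *Suppose that $z_0$ has uniform rank and $t_0<\tau<t_1$. If $w_1,w_2\in W_A$ vanish on $[\tau,t_1]$ and $[t_0,\tau)$ respectively, then*
$$P_A(w_1+w_2)=P_A(w_1)+P_A(w_2).$$

*Proof:* We may assume $k<\infty$. Choose complements $U_1$ and $U_2$ supported before and after $\tau$, with correction maps $c_1$ and $c_2$. Put $v_i=\epsilon w_i+c_i(\epsilon w_i)$. By Lemma 3.2(b),
$$\phi(v_i)=\epsilon^kP(w_i)+O(\epsilon^{k+1})\qquad(i=1,2).$$
Let $\Theta(e,v)$ be the displacement of $\hat x(t_1)$ from its reference value when $\hat x(\tau)$ is displaced by $e$ and the control $u_0+v$ is used after $\tau$. The map $\Theta$ is smooth, $\Theta(0,0)=0$, and $\Theta(\cdot,0)$ is a local diffeomorphism.

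Let $e$ be the displacement produced by $v_1$ at time $\tau$. Then $\Theta(e,0)=\phi(v_1)$, so $e=O(\epsilon^k)$. Therefore
$$\phi(v_1+v_2)-\phi(v_1)-\phi(v_2)=\Theta(e,v_2)-\Theta(e,0)-\Theta(0,v_2)=O(|e|\,\|v_2\|)=O(\epsilon^{k+1}).$$
Since $P$ takes values in $V^\perp$, Lemma 3.2(a) gives
$$G(v_1+v_2)=\epsilon^k\big(P(w_1)+P(w_2)\big)+O(\epsilon^{k+1}).$$
Comparison with (3) completes the proof. □

**Lemma 5.3.** *If $z_0$ has uniform rank and $k_A<\infty$, then $P_A$ does not vanish identically on $W_M$.*

*Proof:* Suppose that it does. First let $w\in W_A$ vanish on $[\tau,t_1]$, where $t_0<\tau<t_1$, and choose $\tau'\in(\tau,t_1)$. By uniform rank there are $w_1$ and $w_2$, supported in $[\tau,\tau')$ and $[\tau',t_1]$, with
$$\phi_M'(0)w_1=\phi_M'(0)w_2=-\phi_M'(0)w .$$
Both belong to $W_A$, and $w+sw_1+(1-s)w_2\in W_M$ for all real $s$. Two applications of Lemma 5.2 give
$$P(w)+s^kP(w_1)+(1-s)^kP(w_2)=0\qquad(s\in\mathbf R).$$
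Since $k\ge2$, the coefficient of $s$ shows that $P(w_2)=0$. Setting $s=0$ then gives $P(w)=0$.

Now let $w\in W_A$ be arbitrary. Set it equal to zero on $[t_1-1/j,t_1]$, and restore membership in $W_A$ by adding an element of a fixed complement supported in the first half of $T$. The resulting variations are bounded, vanish near $t_1$, and converge to $w$ in $L^1$. Lemma 3.3, applied to $G$, gives $P(w)=0$. This contradicts Lemma 3.2(b). □

**Definition 5.4.** A *circuit* is a nonzero relation $\mu$ whose support $A=\{\gamma\mid\mu_\gamma\ne0\}$ is minimal under inclusion. It is *admissible for $S$* if $\mu_\alpha\ge0$ $(\alpha\in R)$. Let $\eta_\mu$ be the unique vector $(\eta,(\mu_\gamma)_{\gamma\in A})\in V_A^\perp$ with $\eta\in V_\emptyset$, and put
$$G_\mu=\langle\eta_\mu,G_A\rangle,\qquad P_\mu=\langle\eta_\mu,P_A\rangle .$$

Circuits are the elementary vectors of [19]. By minimality, every relation supported in $A$ is a multiple of $\mu$. Hence there are finitely many circuits up to positive factors, and
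$$V_A^\perp=(V_\emptyset^\perp\times\{0\})\oplus\mathbf R\eta_\mu .\tag{6}$$
If $\mu$ is admissible, then $\mathcal R_S\subset W_A$, since on $\mathcal R_S$ the nonpositive terms $\mu_\gamma\ell_\gamma$ add up to zero. Thus $P_\mu$ is defined on $\mathcal R_S$ independently of the complement.

We also recall that each nonzero relation $\theta$ has a *conforming* circuit $\mu$, meaning that $\mu_\gamma\theta_\gamma>0$ whenever $\mu_\gamma\ne0$. To see this, take a nonzero conforming relation $\mu$ of minimal support. Suppose a nonzero relation $\mu'$ had strictly smaller support. Choose $s$ of least modulus such that $\mu-s\mu'$ has a new zero component. This relation is nonzero, conforming and of smaller support, a contradiction.

**Lemma 5.5.** *Let $\mu$ be a circuit with support $A$.*

(a) *If $z(v)\in D$ and the numbers $\mu_\gamma I_\gamma(z(v))$ $(\gamma\in A)$ are all nonnegative or all nonpositive, then*
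$$G_\mu(v)=(1+O(\|v\|))\sum_{\gamma\in A}\mu_\gamma I_\gamma(z(v)).$$

(b) *If $z_0$ has uniform rank, $G_\emptyset\equiv0$ and $k_A<\infty$, then $P_\mu$ does not vanish identically on $W_M$.*

*Proof:* (a) Take the inner product of Lemma 3.2(a) with $\eta_\mu$. The first $n$ components of $\phi_A(v)$ vanish, so the left side is $\sum\mu_\gamma I_\gamma(z(v))$. By the sign assumption, $|\phi_A(v)|\le C|\sum\mu_\gamma I_\gamma(z(v))|$.

(b) Let $k=k_A$, $w\in W_A$ and $v=\epsilon w+c_A(\epsilon w)$. Then $\phi_A(v)=\epsilon^kP_A(w)+O(\epsilon^{k+1})$, and its first $n$ components form $\phi_\emptyset(v)$. Lemma 3.2(a), applied to $\emptyset$, shows that the component of $\phi_\emptyset(v)$ in $V_\emptyset^\perp$ is $O(\epsilon^{k+1})$. So $P_A(w)$ is orthogonal to the first summand in (6). It follows that $P_\mu(w)=0$ implies $P_A(w)=0$. Now use Lemma 5.3. □

Part (a) gives a way to compute $P_\mu$. Along a family in $D$ that keeps all but one of the constraints in $A$ equal to zero, $P_\mu$ is the coefficient of $\epsilon^{k_A}$ in $\sum\mu_\gamma I_\gamma$.

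**Theorem 5.6.** *Suppose that the data are analytic and $z_0$ has uniform rank, as is the case if $u_0$ is analytic. Then $z_0$ is regular relative to $S$ if and only if*

(i) *$\rho_\emptyset=\nu_\emptyset$, and*

(ii) *$P_\mu\le0$ on $\mathcal R_S$ for every circuit $\mu$ admissible for $S$.*

*Proof:* '$\Rightarrow$': We have $W_M\subset\mathcal R_S=\mathcal T_S\subset\mathcal T_D$. By Lemma 3.2(c), $P_\emptyset$ vanishes on $W_M$. Lemma 5.3 gives $k_\emptyset=\infty$, and Proposition 4.3 gives (i).

Let $\mu$ be admissible and $w\in\mathcal R_S$. Choose $v_j=\epsilon_jw+o(\epsilon_j)$ with $z(v_j)\in S$. All the numbers $\mu_\gamma I_\gamma(z(v_j))$ are nonpositive, so $G_\mu(v_j)\le0$ for large $j$ by Lemma 5.5(a). If the order is finite, (3) gives $P_\mu(w)\le0$. Otherwise $P_\mu=0$.

'$\Leftarrow$': By (i) and Proposition 4.3, $G_\emptyset\equiv0$. For each admissible circuit, either the order is infinite and $G_\mu\equiv0$, or, by Lemma 5.5(b), the zeros of $P_\mu$ are nowhere dense in $\mathcal R_S$. There are finitely many circuits up to positive factors, and $\mathcal T_S$ is closed. It therefore suffices to prove $w\in\mathcal T_S$ for those $w\in\mathcal R_S$ with $P_\mu(w)<0$ for all admissible circuits of finite order. For such $w$, (3) gives
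$$G_\mu(v_\epsilon)\le0\quad\text{for small }\epsilon>0,\text{ whenever }\mu\text{ is admissible and }v_\epsilon=\epsilon w+o(\epsilon).\tag{7}$$

We use a penalty argument in the manner of Hestenes [15]. Choose a finite dimensional subspace $N\subset\mathcal L$ having the same image as $\mathcal L$ under $(\ell_1,\dots,\ell_q)$, and give it a Euclidean norm. For small $\epsilon$ and small $a\in N$, put
$$v(\epsilon,a)=\epsilon w+a+c_\emptyset(\epsilon w+a),\qquad F_\gamma(\epsilon,a)=I_\gamma(z(v(\epsilon,a))).$$
Since $G_\emptyset\equiv0$, the process $z(v(\epsilon,a))$ belongs to $D$. Let $e(\epsilon,a)\in\mathbf R^q$ have components $\max\{F_\alpha,0\}$ $(\alpha\in R)$ and $F_\beta$ $(\beta\in Q)$. Because $w\in\mathcal R_S$, we have $|e(\epsilon,0)|=O(\epsilon^2)$ as $\epsilon\downarrow0$.

Let $a_\epsilon$ minimize $|e(\epsilon,a)|+\sqrt\epsilon\,|a|$ on a small fixed closed ball about the origin of $N$. Comparison with $a=0$ gives $a_\epsilon=O(\epsilon^{3/2})$. Hence $a_\epsilon$ is interior to the ball, and $v_\epsilon:=v(\epsilon,a_\epsilon)=\epsilon w+o(\epsilon)$.

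Suppose that $e(\epsilon,a_\epsilon)\ne0$ along a sequence $\epsilon\downarrow0$. At these points $|e(\epsilon,\cdot)|$ is differentiable, and minimality gives
$$\Big|\sum_\gamma\theta^\epsilon_\gamma\,\partial_aF_\gamma(\epsilon,a_\epsilon)\Big|\le\sqrt\epsilon,\qquad\theta^\epsilon=\frac{e(\epsilon,a_\epsilon)}{|e(\epsilon,a_\epsilon)|}.$$
Pass to a subsequence along which $\theta^\epsilon\to\theta$. Since $\partial_aF_\gamma(0,0)$ is the restriction of $\ell_\gamma$ to $N$, the unit vector $\theta$ is a relation, with $\theta_\alpha\ge0$ $(\alpha\in R)$.

A circuit $\mu$ conforming to $\theta$ is admissible. For small $\epsilon$ in the subsequence, $\mu_\gamma F_\gamma(\epsilon,a_\epsilon)>0$ on the support of $\mu$. Lemma 5.5(a) gives $G_\mu(v_\epsilon)>0$, contradicting (7). Thus $z(v_\epsilon)\in S$ for all small $\epsilon>0$, and $w\in\mathcal T_S$. □

**Corollary 5.7.** *Suppose that the data are analytic and $z_0$ has uniform rank.*

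(a) *Let $z_0$ solve* (P), *let $(p,\lambda)\in\Lambda$, and assume $\rho_\emptyset=\nu_\emptyset$. If $P_\mu\le0$ on $\mathcal R_{S_1(\lambda)}$ for every circuit with $\mu_\alpha\ge0$ $(\alpha\in R\setminus\Gamma(\lambda))$, then $J''\ge0$ on $\mathcal R_{S_1(\lambda)}$.*

(b) *If $M$ is accessible, then $z_0$ is regular relative to $S_1(\lambda)$ for at most one $(p,\lambda)\in\Lambda$.*

*Proof:* For (a), apply Theorem 5.6 to $S_1(\lambda)$ and use Theorem 2.1(c).

For (b), suppose that regularity holds for two distinct multipliers $(p,\lambda)$ and $(p',\lambda')$. By Theorem 5.6 and accessibility, $\rho_\emptyset=n$. Hence $\lambda$ determines $p$, and $\lambda'-\lambda$ is a nonzero relation. Let $\mu$ be a conforming circuit, with support $A$. Then $\mu$ is admissible for $S_1(\lambda)$ and $-\mu$ is admissible for $S_1(\lambda')$. Both linearized cones contain $W_M$, so $P_\mu=0$ on $W_M$. Lemma 5.5(b) gives $k_A=\infty$. By Theorem 4.2 and accessibility, $V_A^\perp=\{0\}$, contradicting $\eta_\mu\ne0$. □

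## 6. Examples

In these examples the endpoints $\xi_0,\xi_1$ and the constants $b_\gamma$ are zero.

**Example 6.1.** The example in [8, Section 6] has $T=[0,1]$, $z_0=0$ and
$$\dot x_i=u_i(x_i+1)\ \ (i=1,2),\qquad L_1=x_1+x_2,\qquad L_2=L_1+u_1^3+u_2^3 .$$
Let $Y_i=f^M_{u_i}$, and let $e_1,\dots,e_4$ be the standard basis of $\mathbf R^4$. At the origin,
$$Y_1=e_1,\quad Y_2=e_2,\quad \Delta Y_1=-e_3-e_4,\quad \partial_{u_1}^2Y_1=6e_4 .$$
So $M$ is accessible. It is shown in [8] that $z_0$ is not strongly normal. By Theorem 2.3, $\mathcal T_{D_M}$ is nowhere dense in $\mathcal R_{D_M}$. The obstruction is the cubic equation $\int(v_1^3+v_2^3)\,dt=0$, which second variations do not detect.

**Example 6.2.** On $T=[0,1]$, with $\dot x=u\in\mathbf R^2$, minimize $\int(-x_1-|u|^2)\,dt$ subject to
$$I_1=\int_0^1x_1\,dt\le0,\qquad I_2=\int_0^1(x_1-x_1^4+x_2^6)\,dt\le0 .$$
At $z_0=0$ the multipliers are $p=0$, $\lambda\ge0$, $\lambda_1+\lambda_2=1$. The strict Mangasarian-Fromovitz condition fails for all of them, so the main theorem of [8] does not apply.

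Here $\rho_\emptyset=\nu_\emptyset=2$, and the circuits are the nonzero multiples of $\mu=(-1,1)$. For $w\in W_M$, with $y=y_w$, the process $z(\epsilon w)$ lies in $D$ and has $I_1=0$. Lemma 5.5 gives
$$k_M=4,\qquad P_\mu(w)=-\int_0^1y_1^4\,dt .$$
By Theorem 5.6, $z_0$ is regular relative to $S_1(\lambda)$ for $\lambda=(1,0)$. It is regular for no other multiplier, since $-\mu$ is admissible when $\lambda_2>0$. As $J''(w)=-2\int|w|^2dt$, Corollary 5.7(a) shows that $z_0$ is not a solution.

Since $\rho_M=3$ and $k_M<\infty$, Proposition 4.3 gives $\nu_M=4$, so $M$ is accessible. Thus neither the strict variation in Theorem 2.3 nor the maximality in Theorem 2.4(d) can be omitted.

Now keep $\lambda=(1,0)$ and take $w\in\mathcal L$ with $y_1\equiv0$ and $y_2\not\equiv0$. On $S_1(\lambda)$ we have $\int x_2^6\,dt\le\int x_1^4\,dt$. A family as in the definition of the curvilinear cone would have $x_1=O(\epsilon^2)$ and $x_2=\epsilon y_2+O(\epsilon^2)$, violating this inequality. Hence $z_0$ is regular but not c-regular. Similarly, $z(\epsilon w)$ violates the constraints by $O(\epsilon^6)$, while its distance to $S_1(\lambda)$ is at least a positive multiple of $\epsilon^{3/2}$. So no Lipschitz error bound holds.

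**Example 6.3.** Uniform rank cannot be omitted from Theorem 5.6. Let $T=[0,2]$, $n=1$, $m=2$, $\dot x=u_1$, and impose
$$I_1=-2\int_0^2xu_1u_2\,dt\le0,\qquad I_2=\int_0^2u_1u_2\,dt=0 .$$
Take $x_0=0$, with $u_0=(0,1)$ on $[0,1)$ and $u_0=(0,0)$ on $[1,2]$. For $u=u_0+v$,
$$I_1=-x(1)^2-2\int_0^2xv_1v_2\,dt,\qquad I_2=x(1)+\int_0^2v_1v_2\,dt .$$
We have $\rho_\emptyset=\nu_\emptyset=1$ and $\mathcal R_S=\{w\in\mathcal L\mid y_w(1)=0\}$. Up to a positive factor, the only admissible circuit is $\mu=(1,0)$, and $P_\mu(w)=-y_w(1)^2$. Conditions 5.6(i) and (ii) therefore hold.

On $S$, however, $x(1)=O(\|v\|^2)$. Every tangent direction must then satisfy $\int y_ww_1w_2\,dt\ge0$. This fails for $y_w=\sin\pi t$, $w_1=\dot y_w$ and $w_2=-y_ww_1$, which define an element of $\mathcal R_S$.

**Example 6.4.** Analyticity cannot be omitted from Theorem 2.5. Take $n=m=1$, $\dot x=u$, $z_0=0$, and the single equality $\int\exp(-1/u^2)\,dt=0$, the integrand being zero at $u=0$. Then $\rho_Q=\nu_Q=1$, but $S=\{z_0\}$ and $\mathcal R_S=\mathcal L\neq\{0\}$.

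## 7. Comparison with other works

The implication from normality to regularity is classical [14], and its Mangasarian-Fromovitz versions for isoperimetric problems are due to Becerril and Rosenblueth [7, 8]. Geometric versions were proved by Hsu [16], by Massa, Bruno, Luria and Pagani [18], and by Citti, Giovannardi and Ritoré [11]. For $q=0$ and $f=\sum u^iX_i$, Theorem 2.3 supplies a converse in the class of variations used here. Every piecewise $C^1$ singular curve of a bracket generating system has infinitesimal variations with fixed endpoints that no admissible family realizes, and these are dense. We have not found this converse in the literature. An analogous theorem for Einstein's equations is due to Arms and Marsden [4].

Three other lines of work are close to ours.

- Abnormal processes have been studied extensively through their second variation, in connection with rigidity [1, 10] and with 2-regularity (see the survey [5]). These results give much finer information when the relevant quadratic form is suitably nondegenerate. Links between higher variations and Lie brackets are also well established. See [6] for a second order alternative at an equilibrium of a scalar-input system, and [9] for higher differentials in corank one. Theorem 4.2 adds that, under accessibility, some variation of finite order is nonzero at every abnormal process, in any corank and without differentiability of the control.

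- Sontag [20] and Coron [12] showed that, under accessibility assumptions, generic smooth controls have controllable linearizations. Our results concern the remaining controls. They show that, for equality constraints and under accessibility, none of these is regular.

- In nonlinear programming, second order conditions have been obtained from Abadie-type assumptions [2] and from increasingly weak rank assumptions [3]. The curve condition of McCormick type used in [3], when written for (P), implies regularity relative to $D_M$. By Theorem 2.3, if $M$ is accessible it can hold only at strongly normal processes. Sign conditions on abnormal multipliers appear in the quasinormality of Hestenes [15] and in Gfrerer's second order conditions for error bounds [13]. Those conditions are sufficient for regularity. Under its hypotheses, the criterion in Theorem 5.6 is both necessary and sufficient, and it covers cases such as Example 6.2 in which no Lipschitz error bound exists. Its exactness rests on Lemma 5.3, which has no counterpart for general constraints. For instance, the system $x_1=0$, $-x_1^2+x_2^3\le0$ satisfies the analogous sign condition and is not regular at the origin.
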